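# NEGATIVE CROSSTALK BREAKS THE QUADRATIC THRESHOLD IN CAPABILITY DISCOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In sketch-informed capability discovery, each of $K$ groups publishes the sum of its members' codewords. A coordinator takes inner products with these sums to decide where to look for a capability of density $\beta$. Dimension $O(A\beta^{-2}\log K)$ is known to suffice, where $A$ is the number of labels a task accepts, and $\beta^{-2}\log K$ is necessary in a Gaussian model of the noise. We ask what dimension is needed when the codewords and probes can be designed freely. For constant failure probability $\delta$ and large $K$, the answer is $\Theta(A\beta^{-1}\log K)$. The upper bound uses probes whose errors are almost always underestimates, and it keeps the SIEVE algorithm and its query budget. The lower bound assumes no noise model. It covers every codebook, every probe, and every way of processing the readouts at finite precision. We also show when the square returns. Using each codeword as its own probe requires dimension $\Omega(\beta^{-2}\log K/\log\beta^{-1})$, and demanding $\delta\le\beta$ requires $\Omega(A\beta^{-2})$.

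## 1 INTRODUCTION

A coordinator searching a large collective of agents can save most of its queries if each group advertises a short summary of its members. Anonymous (2026) formalized this idea with additive summaries. Every capability label has a codeword, every group publishes the sum of its codewords, and a task is turned into a probe vector. Reading the registry is then a matrix-vector product. Their algorithm SIEVE needs a number of queries independent of $K$ once the dimension is of order $A\beta^{-2}\log K$.

They match the factor $\beta^{-2}\log K$ with a lower bound that takes the readout noise to be Gaussian, and they interpret it as a limit on additive sketches read by linear probes. However, the noise is crosstalk between a probe and the codewords of other labels, so its shape is a design choice. Discovery also treats the two directions of error very differently. An overestimate must be avoided in all $K$ groups. An underestimate matters only if it affects much of the capable population.

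We determine how much can be gained by shaping the crosstalk.

- **A sketch whose dimension is linear in $1/\beta$.** With probes that penalize hash collisions, SIEVE keeps its guarantee at dimension $O(A\beta^{-1}\delta^{-1}\log K)$, for a fixed number of quality levels. Each codeword has $O(\log K)$ nonzero entries, all $\pm1$ (Thm. 1).
- **A matching lower bound without a noise model.** For fixed $\delta$, a budget of $B$ queries requires dimension $\Theta(A\beta^{-1}\log(K/B))$, provided $K/B$ exceeds a fixed power of $A/\beta$ (Thm. 2, Cor. 1).
- **The cost of confidence.** The factor $1/\delta$ cannot be replaced by the usual $\log(1/\delta)$. For $\delta\ge\beta\log K$ it is optimal up to $\log\log K$ (Rem. 1).
- **A separation between probes and codewords.** Every scheme that probes for a label with that label's codeword needs dimension nearly quadratic in $1/\beta$ (Thm. 3).

Sec. 2 reviews earlier work, Secs. 3–5 give the model and results, and Sec. 6 compares the bounds. The Appendix proves the lower bounds.

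## 2 RELATED WORK

Linear decoding usually has a quadratic cost. An $n\times n$ matrix that is entrywise within $\beta$ of the identity has rank $\Omega(\beta^{-2}\log n/\log\beta^{-1})$ for $n^{-1/2}<\beta<1/2$ (Alon, 2003). Garg et al. (2026) deduce that linear probes which read all $k$-sparse superpositions need dimension nearly $k^2$, even with a threshold. In their setting, probes equal to the codewords are nearly optimal. Randomization does not remove the square when uniform two-sided accuracy is required (Mathé, 1991; see Kunsch et al., 2023). High-probability guarantees for reading random superpositions appear in Clarkson et al. (2026) and Vompa (2026).

Nonlinear decoding avoids the square. Count-Min (Cormode & Muthukrishnan, 2005) and Count Sketch (Charikar et al., 2002) handle a single label in dimension $O(\beta^{-1}\log K)$ by taking a minimum or median of many readouts. Indyk et al. (2022) study estimates that err in only one direction, with unrestricted decoders. Our codewords use the counters of those two sketches under one shared hash function, and we read them with a single inner product. Encoding queries and data differently is an established idea in hashing (Neyshabur & Srebro, 2015).

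Our lower bound borrows several tools. Do Ba et al. (2010) use superpositions with geometric weights for sparse recovery, and the associated entropy calculation is familiar from self-similar measures (Feng & Hu, 2009). We apply these ideas to the probes. We also use barycentric spanners (Awerbuch & Kleinberg, 2008), the information cost of approximate membership (Carter et al., 1978), and a version of the null-run argument of Anonymous (2026).

**Positioning of Our Work:** The discovery model and SIEVE are due to Anonymous (2026). We optimize over the codebook and probes, which that paper fixes. Its Gaussian lower bound remains valid as stated. Thm. 1 shows that it does not extend to general linear probes, and Thm. 3 identifies a class of schemes to which it nearly does.

## 3 PROBLEM FORMULATION

We identify each entity with its label in a finite set $\Sigma$. There are $K$ groups, called strata. Stratum $c$ has $n_c$ members, label distribution $p_c$, and weight $\pi_c=n_c/\sum_{c'}n_{c'}$.

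A task accepts at most $A$ labels and gives each a quality in $\mathcal X_L=\{0,1/L,\dots,1\}$. Let $Y_x$ be the set of accepted labels of quality at least $x$. For a target fraction $q\in(0,1]$, put

$$T_c(x)=p_c(Y_x),\qquad T^{(\beta)}(x)=\sum_{c:\,T_c(x)\ge\beta}\pi_cT_c(x),\qquad x^\star=\max\{x:T^{(\beta)}(x)\ge q\}.$$

The instance is *feasible* if $T^{(\beta)}(0)\ge q$. The coordinator *succeeds* if it outputs a member whose label is in $Y_{x^\star}$.

Logarithms are natural, $y^\pm=\max\{\pm y,0\}$, and $C$ denotes an absolute constant that may change between occurrences.

### 3.1 Summaries and Access

**Definition 1 (Probe Scheme).** A *probe scheme* of dimension $d$ consists of codewords $t_\sigma\in\mathbb R^d$ for $\sigma\in\Sigma$ and probes $P_Y\in\mathbb R^d$ for $Y\subseteq\Sigma$ with $|Y|\le A$. They may have any joint distribution, independent of the instance. The summary and readouts of stratum $c$ are

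$$S_c=n_c\sum_\sigma p_c(\sigma)t_\sigma,\qquad \hat T_c(x)=\langle P_{Y_x},S_c\rangle/n_c .$$

The scheme is *matched* if each $P_{\{\sigma\}}$ is a positive multiple of $t_\sigma$.

The torus sketch of Anonymous (2026) is matched, once $\mathbb C$ is identified with $\mathbb R^2$. In a general scheme, the readout need not approximate $T_c(x)$.

**Assumption 1 (Queries).** Each query names a stratum and reveals one of its members, sampled uniformly without replacement.

**Assumption 2 (Readouts).** The coordinator knows the realized scheme, the task, $q$, and the sizes $n_c$. It sees the readouts rounded to a finite number of significant digits, chosen with the scheme. It may use this information arbitrarily.

Some limit on precision is needed, since otherwise rationally independent codewords in $\mathbb R^1$ would reveal every stratum.

### 3.2 Success Criterion

**Definition 2 (Decision Sufficiency).** A scheme is *decision sufficient with budget $B\ge1$* if some coordinator, on every feasible instance with $K$ strata of any sizes, succeeds with probability at least $1-\delta$ and makes at most $B$ queries in expectation. The least dimension of such a scheme is $d^*(B)$.

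## 4 THE COLLISION-PENALIZED SKETCH

Independently for each label $\sigma$, draw a uniform bucket $h(\sigma)\in[m]$ and a uniform sign vector $z_\sigma\in\{\pm1\}^k$. In dimension $d=m(k+1)$, set

$$t_\sigma=e_{h(\sigma)}\otimes(z_\sigma,\,1),\qquad P_Y=\sum_{\sigma\in Y}e_{h(\sigma)}\otimes\Big(\tfrac2kz_\sigma,\,-1\Big).$$

Then

$$\langle P_{\{\sigma\}},t_{\sigma'}\rangle=\mathbf 1\{h(\sigma)=h(\sigma')\}\Big(\tfrac2k\langle z_\sigma,z_{\sigma'}\rangle-1\Big).\tag{1}$$

The wanted label scores $1$, a label in another bucket scores $0$, and a colliding label scores about $-1$.

**Lemma 1 (One-Sided Error).** *For every $c$ and $x$,*

$$\mathbb E\big(\hat T_c(x)-T_c(x)\big)^+\le \frac{Ae^{-k/8}}m,\qquad \mathbb E\big(\hat T_c(x)-T_c(x)\big)^-\le\frac{2A}m .$$

*Proof.* Let $\sigma\ne\sigma'$. The quantity in (1) is at most $1$, and by Hoeffding's inequality it is positive with probability at most $e^{-k/8}/m$. Its mean is $-1/m$, so its negative part has mean at most $2/m$. The error equals $\sum_{\sigma'}p_c(\sigma')\sum_{\sigma\in Y_x\setminus\{\sigma'\}}\langle P_{\{\sigma\}},t_{\sigma'}\rangle$, and the maps $y\mapsto y^\pm$ are subadditive. □

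Alg. 1 restates SIEVE with these readouts. Its query limit is $Q_{\max}=\lceil\min\{32/(3q),16/\beta\}\log(2/\delta)\rceil$.

We let it receive any values $\tilde T_c(x)$ within $\beta/8$ of $\hat T_c(x)$. Since $|\hat T_c(x)|\le3A$, this tolerance covers rounding to $O(\log(A/\beta))$ digits.

**Algorithm 1** SIEVE with collision-penalized probes

1. **Read** $\tilde T_c(x)$ for all $c$ and $x$.
2. **Eliminate:** set $D(x)=\{c:\tilde T_c(x)\ge\beta/2\}$ and $W(x)=\sum_{c\in D(x)}\pi_c\tilde T_c(x)$.
3. Let $\hat x$ be the largest $x$ with $W(x)\ge3q/4$, or $0$ if there is none. Fail if $D(\hat x)$ is empty.
4. **Verify:** up to $Q_{\max}$ times, query $c\in D(\hat x)$ with probability $\pi_c\tilde T_c(\hat x)/W(\hat x)$. Return the first member with label in $Y_{\hat x}$, and fail if none appears.

## 5 THEORETICAL GUARANTEES

The original analysis of SIEVE requires every readout to be accurate. Here some readouts may be far too low, so we control the underestimates only on average.

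**Theorem 1 (Upper Bound).** *Let $m=\lceil100A/(\beta\delta)\rceil$ and $k=\lceil8\log(K(L+1))\rceil$. On every feasible instance, Alg. 1 succeeds with probability at least $1-\delta$ using at most $Q_{\max}$ queries.*

*Proof.* By Lem. 1, Markov's inequality and a union bound, with probability at least $1-0.08\delta$ no $\hat T_c(x)$ exceeds $T_c(x)+\beta/8$. On that event,

$$\tilde T_c(x)\le T_c(x)+\beta/4\quad\text{for all }c,x.\tag{2}$$

Let $\mathcal V=\{c:T_c(x^\star)\ge\beta\}$ and $\epsilon_c=(\hat T_c(x^\star)-T_c(x^\star))^-$. For $c\in\mathcal V$, Lem. 1 gives $\mathbb E\epsilon_c\le\delta T_c(x^\star)/50$. So with probability at least $1-0.38\delta$,

$$\sum_{c\in\mathcal V}\pi_c\epsilon_c\le\tfrac3{56}T^{(\beta)}(x^\star).\tag{3}$$

Assume (2) and (3). At level $x^\star$, every $c\in\mathcal V$ has $\tilde T_c\ge\frac78T_c-\epsilon_c$. If such a stratum is eliminated, then $\tilde T_c<T_c/2$, so $\epsilon_c>\frac38T_c$. Whether or not it is eliminated,

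$$\tilde T_c\,\mathbf 1\{c\in D(x^\star)\}\ge\tfrac78T_c-\tfrac73\epsilon_c .$$

Summing and using (3) gives $W(x^\star)\ge\frac34T^{(\beta)}(x^\star)\ge3q/4$. Thus $\hat x\ge x^\star$, and any returned member is correct.

At level $\hat x$, (2) gives $T_c\ge\tilde T_c/2$ on $D(\hat x)$. Unsuccessful queries remove only unqualified members. Each query therefore succeeds with conditional probability at least

$$\frac1{2W(\hat x)}\sum_{c\in D(\hat x)}\pi_c\tilde T_c^{\,2}\ \ge\ \max\Big\{\frac{W(\hat x)}2,\frac\beta4\Big\}\ \ge\ \max\Big\{\frac{3q}8,\frac\beta4\Big\},$$

by Cauchy–Schwarz and $\tilde T_c\ge\beta/2$. All $Q_{\max}$ queries fail with probability at most $\delta/2$. The three failure probabilities sum to less than $\delta$. □

**Theorem 2 (Lower Bound for All Probe Schemes).** *There is an absolute constant $C_0$ with the following property. Let $\beta\le1/4$, $\delta\le1/10$, $|\Sigma|\ge K^2$ and $H:=K/B\ge(A/\beta)^{C_0}$. Then*

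$$d^*(B)\ \ge\ \frac{A\log H}{C\,\beta\,\min\{1,\ \delta\log\log H+\beta\log H\}}.$$

The proof has two parts. First, any useful probe must resemble (1) after an affine normalization: its crosstalk rarely exceeds $2\beta$ and is rarely very negative (App. A.2–A.3). Second, a sum of many such probes still recognizes the $A$ labels of one summand. That takes order $A\log H$ nats of information, which a space of small dimension cannot supply to every summand (App. A.4).

**Corollary 1 (Decision-Sufficient Dimension).** *Fix $L$ and $\delta\le1/10$. There is a constant $C_{L,\delta}$ such that, under the hypotheses of Thm. 2 and for $B\ge C_{L,\delta}/\beta$,*

$$d^*(B)=\Theta\big(A\beta^{-1}\log(K/B)\big).$$

*Proof.* Thm. 2 gives the lower bound. For the upper bound, keep $m$ and take $k=\lceil8\log H'\rceil$, where $H'=C_{L,\delta}H/\beta$. Then $k=O(\log H)$.

At each level $x$ with $D(x)\neq\emptyset$, make $\lceil4\beta^{-1}(1+K/H')\log(2/\delta)\rceil$ queries to uniformly random strata of $D(x)$, skipping a draw if its stratum is exhausted. Return the best accepted member seen. For large enough $C_{L,\delta}$, this uses at most $B$ queries.

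Consider level $x^\star$. By Lem. 1, a fixed stratum with $T_c\ge\beta$ is eliminated with probability at most $\delta/18$. More than $K/H'$ strata with $T_c<\beta/4$ survive with probability at most $0.08\delta$. Outside these events, each draw at this level succeeds with probability at least $\beta/(4(1+K/H'))$, until the first success. So all draws fail with probability at most $\delta/2$. □

**Remark 1 (Confidence).** Fix $L$ and work under the hypotheses of Thm. 2. If $\delta\ge\beta\log K$ and $\lceil16\beta^{-1}\log(2/\delta)\rceil\le B\le\sqrt K$, the two theorems give $d^*(B)=A\beta^{-1}\delta^{-1}\log K$ up to a factor $O(\log\log K)$. If $\delta\le\beta$, Thm. 2 gives $d^*(B)=\Omega(A\beta^{-2})$.

The probe in (1) is the codeword with one coordinate negated and the others rescaled. Some such asymmetry is necessary.

**Theorem 3 (Matched Probes).** *There is an absolute $\beta_0>0$ such that, for $\beta\le\beta_0$, $\delta\le1/10$, $|\Sigma|\ge K^2$ and $H=K/B$ sufficiently large in terms of $\beta$, every matched scheme that is decision sufficient with budget $B$ has*

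$$d\ \ge\ \frac{\log H}{C\beta^2\log(1/\beta)}.$$

The proof, in App. A.5, extracts a spherical code from the codebook.

## 6 COMPARISON OF THE BOUNDS

Tab. 1 collects the results. We report no experiments and have not optimized constants. The saving over the torus bound is of order $\delta/\beta$, up to a logarithmic factor. It matters when the capability's density is well below the allowed failure probability.

Table 1: Dimension for a query budget independent of $K$, with fixed $L$ and $\delta$ and large $K$.

| Schemes | Sufficient | Necessary |
|---|---|---|
| Torus (Anonymous, 2026) | $O(A\beta^{-2}\log K)$ | $\Omega(\beta^{-2}\log K)$, in a Gaussian model |
| Matched, $A=1$ | $O(\beta^{-2}\log K)$, by the torus | $\Omega(\beta^{-2}\log K/\log\beta^{-1})$ |
| All probe schemes | $O(A\beta^{-1}\log K)$ | $\Omega(A\beta^{-1}\log K)$ |

## 7 CONCLUSION

At constant confidence, discovery through inner products needs dimension $\Theta(A\beta^{-1}\log K)$. The quadratic threshold comes from matched probes, and a penalty for collisions removes it.

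Three gaps remain. The dependence on $\delta$ is tight only up to $\log\log K$, with a larger logarithmic gap when $\delta<\beta\log K$. Thm. 3 loses a factor $\log(1/\beta)$. Our lower bounds also allow only one probe per label set, and we do not know how the dimension falls when several readouts are combined nonlinearly.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked or reviewed by a human.

## REFERENCES

N. Alon. Problems and results in extremal combinatorics I. *Discrete Mathematics*, 273, 2003.

Anonymous. Sketch-informed capability discovery in large agent collectives. Submission to ICLR 2027, 2026.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 2008.

L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman. Exact and approximate membership testers. In *STOC*, 1978.

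M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

K. L. Clarkson, S. Ubaru, and E. Yang. Capacity analysis of vector symbolic architectures. *Journal of Artificial Intelligence Research*, 86, 2026.

G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 55(1), 2005.

K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff. Lower bounds for sparse recovery. In *SODA*, 2010.

D.-J. Feng and H. Hu. Dimension theory of iterated function systems. *Communications on Pure and Applied Mathematics*, 62(11), 2009.

N. Garg, J. Kleinberg, and K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

P. Indyk, S. Narayanan, and D. P. Woodruff. Frequency estimation with one-sided error. In *SODA*, 2022.

G. A. Kabatiansky and V. I. Levenshtein. On bounds for packings on a sphere and in space. *Problems of Information Transmission*, 14(1), 1978.

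R. J. Kunsch, E. Novak, and M. Wnuk. Randomized approximation of summable sequences: adaptive and non-adaptive. arXiv:2308.01705, 2023.

P. Mathé. Random approximation of Sobolev embeddings. *Journal of Complexity*, 7, 1991.

B. Neyshabur and N. Srebro. On symmetric and asymmetric LSHs for inner product search. In *ICML*, 2015.

E. Vompa. High-probability guarantees for linear accessibility in feature superposition. arXiv:2609.09556, 2026.

## A APPENDIX

App. A.1–A.3 derive the properties that every decision-sufficient scheme must have. App. A.4 proves Thm. 2, and App. A.5 proves Thm. 3.

### A.1 Conventions and Hard Ensembles

Assume the hypotheses of Thm. 2, and fix a decision-sufficient scheme and its coordinator. Replacing $\delta$ by $\max\{\delta,\beta/10\}$ changes the claimed bound by a constant factor, so assume $\delta\ge\beta/10$.

Put $M=\lfloor H^{1/7}\rfloor$. Since $A/\beta\ge4$, a large $C_0$ makes $M$ exceed any required absolute constant times any required fixed power of $A/\beta$. We use this without further comment. Write $\mu$ for the uniform distribution on $\Sigma$, $\mathbf 1_\sigma$ for a point mass, and $p(f)=\sum_\sigma p(\sigma)f(\sigma)$.

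A *context* $\omega$ consists of the realized scheme and the following independent variables:

- labels $\sigma_1,\dots,\sigma_A$ and $b_1,\dots,b_M$ drawn from $\mu$;
- an index $J$ uniform on $[A]$;
- numbers $u_1,\dots,u_M$ uniform on $[1,2]$.

The task accepts $Y=\{\sigma_1,\dots,\sigma_A\}$, all with quality $1$, and $q=\beta/K$. Define

$$\nu=\frac{\sum_iu_i\mathbf 1_{b_i}}{\sum_iu_i},\qquad R(\sigma)=\langle P_Y,t_\sigma\rangle,\qquad g=R-\nu(R),\qquad a=g(\sigma_J).$$

When $a\ne0$, the *normalized probe* is $f=g/a$. A stratum with label distribution $p$ has readout $\nu(R)+p(g)$ at every level.

**Definition 3 (Ensembles).** One uniformly chosen stratum $c^\star$ is the *carrier*, with distribution $p^\star$. The others are *null*, each with its own distribution $p$:

$$p=(1-v)\nu+v\xi,\qquad p^\star=(1-v-w)\nu+v\xi+w\mathbf 1_{\sigma_J}.$$

Each stratum draws its own $v$ and $\xi$ independently. The weight $w$ is uniform on $[\beta,2\beta]$, and null strata have $v$ uniform on $[0,1]$.

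- In ensemble $\ell$, for $1\le\ell\le M$, $\xi$ is the empirical distribution of $\ell$ fresh labels from $\mu$, and the carrier has $v$ uniform on $[1/4,1/2]$.
- In ensemble $0$, $\xi$ is the point mass at one fresh label, and the carrier has $v=0$.

### A.2 A Carrier Cannot Resemble a Null Stratum

**Lemma 2 (Hiding).** *In any of these ensembles, let $\mathcal H$ be an event determined by $\omega$ and the carrier's variables $(v,w,\xi)$. Suppose that for all Borel sets $E$,*

$$\mathbb P(\mathcal H,\ p^\star(g)\in E\mid\omega)\le M^4\,\mathbb P(p(g)\in E\mid\omega).$$

*Then $\mathbb P(\mathcal H)\le2\delta$.*

*Proof.* We first make the population finite. For an even integer $r$, round each $v$ down, $w$ up, and the $M$ weights of $\nu$ to adjacent multiples of $1/r$, keeping the sum of those weights equal to one. Give every stratum size $r^2\max\{\ell,1\}$. All label counts are now integers, and the instance is feasible.

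Given the scheme and all labels, each original readout is a polynomial in the random weights. These weights have a density on a product of intervals and a simplex. Hence the readout is either constant in the weights or has no atoms. Rounding to finitely many significant digits is locally constant off a countable set. So for large $r$, with probability at least $1-1/M$, the finite population and the original one give the same rounded readouts.

Fix such an $r$. Run the coordinator on the rounded original readouts, and answer its queries from the finite population. Let $Q_0=\lfloor BM\rfloor$. Let $V_c$ be the event that it queries $c$ within $Q_0$ queries, or stops within $Q_0$ queries and outputs a member of $c$.

By Markov's inequality, the true run exceeds $Q_0$ queries with probability at most $1/M$. Some null stratum contains a label of $Y$ with probability at most $2KMA/|\Sigma|\le1/M$. Therefore

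$$\mathbb P(V_{c^\star})\ge1-\delta-3/M.$$

Let $\mathbb P_0$ be the law when all strata are null, extending the coordinator arbitrarily to such inputs. The event $V_c$ is decided before any member of $c$ is revealed. Given $\omega$, it therefore depends on that stratum only through its readout. The hypothesis gives $\mathbb P(\mathcal H\cap V_c\mid c^\star=c)\le M^4\mathbb P_0(V_c)$. Since $\sum_c\mathbb P_0(V_c)\le Q_0+1$,

$$\mathbb P(\mathcal H)\le\delta+\frac3M+\frac{M^4(Q_0+1)}K\le\delta+\frac4M\le2\delta.\qquad\square$$

### A.3 The Shape of a Useful Probe

Let $\ell_0=\lfloor M/606\rfloor$ and $\Gamma=10\beta\ell_0\le M$. For a function $f$, write $f^\circ=f\,\mathbf 1\{-\Gamma\le f\le2\beta\}$.

**Lemma 3 (Crosstalk).** *There is a set $\mathcal G$ of contexts with $\mathbb P(\mathcal G)\ge1/3$ such that:*

*(i) On $\mathcal G$, we have $a\ne0$, $\ \mu(f\ne f^\circ)\le C/M$, and $\mu(|f^\circ|)\le42\beta$.*

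*(ii) For every $y\ge10\beta$, $\ \mathbb E[\mathbf 1_{\mathcal G}\,\mu(f^\circ\le-y)]\le240\beta\delta/y$.*

*Proof.* **Step 1 (the signal is not too small).** Let $\Delta=\max_i|R(b_i)-R(\sigma_J)|$. A fresh label is exchangeable with the $b_i$, so $\mathbb E\mu(|R-R(\sigma_J)|>\Delta)\le1/(M+1)$. With probability at least $0.99$, this measure is at most $100/M$.

If $\Delta=0$, then $a=0$ and $g=R-R(\sigma_J)$. If $\Delta>0$, condition on everything except the weight $u_i$ at an index attaining $\Delta$. Then $a\sum_ju_j$ is uniform on an interval of length $\Delta$. So $|a|\ge\Delta/(200M)$, except with probability $0.02$.

Since $f=1+(R-R(\sigma_J))/a$, with probability at least $0.97$ one of the following holds:

$$a=0\ \text{ and }\ \mu(g=0)\ge\tfrac12,\qquad\text{or}\qquad a\ne0\ \text{ and }\ \mu(f>M^2)\le100/M.$$

**Step 2 (positive crosstalk).** In ensemble $0$, we have $p^\star(g)=wa$ and $p(g)=vg(b)$ for a fresh label $b$.

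If $a=0$ and $\mu(g=0)\ge1/2$, the carrier's law is at most twice the null law. If $a\neq0$ and $\mu(2\beta<f\le M^2)\ge1/M$, the law of $vf(b)$ dominates $M^{-3}$ times Lebesgue measure on $[\beta,2\beta]$, while $w$ has density $1/\beta\le M$.

Lem. 2 applies to the union of these two events. Together with Step 1, it shows that with probability at least $0.97-2\delta$,

$$a\ne0\quad\text{and}\quad\mu(f>2\beta)\le101/M.\tag{4}$$

**Step 3 (negative crosstalk).** In ensemble $\ell\ge1$, suppose that $a\ne0$ and the carrier has $\xi(f)\le-8\beta$. Then

$$p^\star(g)=\big(v+w/\xi(f)\big)\,\xi(g).$$

Given $\omega$, $\xi$ and $w$, the first factor is uniform on a subinterval of $[0,1]$ of length $1/4$. A null stratum has $p(g)=v\xi(g)$ with $v$ uniform on $[0,1]$. So the hypothesis of Lem. 2 holds with factor $4$, and for each $1\le\ell\le M$,

$$\mathbb P\big(a\ne0,\ \xi(f)\le-8\beta\big)\le2\delta.\tag{5}$$

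**Step 4 (proof of (i)).** Let $\mathcal G$ consist of the contexts that satisfy (4) and have $\mathbb P(\xi(f)\le-8\beta\mid\omega)\le1/2$ for $\ell=\ell_0$. By (5) and Markov's inequality, $\mathbb P(\mathcal G)\ge0.97-6\delta\ge1/3$.

Fix $\omega\in\mathcal G$. With probability at least $5/6$, all $\ell_0$ fresh labels have $f\le2\beta$. So with probability at least $1/3$, we have $\xi(f^-)=\xi(f^+)-\xi(f)\le10\beta$, which says that their values of $f^-$ sum to at most $\Gamma$. Hence

$$\frac1{3e}\le\mu\big(e^{-f^-/\Gamma}\big)^{\ell_0}\le\exp\Big(-\ell_0(1-e^{-1})\,\mu\big(\min\{f^-/\Gamma,1\}\big)\Big).$$

It follows that

$$\mu(\min\{f^-,\Gamma\})\le4\Gamma/\ell_0=40\beta.\tag{6}$$

In particular $\mu(f<-\Gamma)\le4/\ell_0$. With (4), this proves (i).

**Step 5 (proof of (ii)).** We may assume $10\beta\le y\le\Gamma$. Take $\ell=\lfloor y/(10\beta)\rfloor$, so that $y/(20\beta)\le\ell\le\ell_0$. On $\mathcal G$, put $\chi=\mu(f\le-y)$. By (6), $\ell\chi\le4$.

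With probability at least $\frac56(1-e^{-\ell\chi})\ge\ell\chi/6$, none of $\ell$ fresh labels has $f>2\beta$ and at least one has $f\le-y$. In that case $\xi(f)\le2\beta-y/\ell\le-8\beta$. Now (5) gives $\mathbb E[\mathbf 1_{\mathcal G}\chi]\le12\delta/\ell\le240\beta\delta/y$. □

### A.4 Proof of Theorem 2

Set

$$\theta=\log M,\qquad\rho=\beta\min\{1,\delta\log\theta+\beta\theta\},\qquad\phi(y)=\min\{\theta y^2,|y|,\sqrt{|y|}\}.$$

It suffices to show that $d\ge A\theta/(C\rho)$. Since $\rho\ge\beta^2$, this holds if $d+1>\sqrt M$. So assume $d+1\le\sqrt M$.

**Step 1 (a random probe).** Let $F=f$ on $\mathcal G$ and $F=0$ elsewhere. Lem. 3(i) gives $\mathbb E\mu(\phi(F^\circ))\le42\beta$. Lem. 3(ii) gives

$$\mathbb E\mu(\phi(F^\circ))\le100\theta\beta^2+240\beta\delta\int_0^\infty\frac{\phi'(y)}y\,dy=100\theta\beta^2+240\beta\delta(3+\log\theta).$$

Together these bound the expectation by $C\rho$.

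Let $J'$ be an independent uniform index in $[A]$. Condition on everything except $J$ and $J'$, which fixes $g$. Call $j$ good if $\mathcal G$ holds with $J=j$. Let $\gamma_+$ and $\gamma_-$ be the fractions of indices that are good and have $g(\sigma_j)$ positive and negative, respectively.

If $J$ and $J'$ lie in the same one of these two classes and $|g(\sigma_{J'})|\ge|g(\sigma_J)|$, then $F(\sigma_{J'})\ge1$. This has probability at least $(\gamma_+^2+\gamma_-^2)/2\ge(\gamma_++\gamma_-)^2/4$. By Jensen's inequality, $\mathbb P(F(\sigma_{J'})\ge1)\ge1/36$.

With probability at least $1/72$ over the scheme, the conditional probability of this event is at least $1/72$. By Markov's inequality, some such realization also satisfies the expectation bound, with a larger constant. Fix that realization. Finally, reset $F$ to zero when its maximum norm exceeds a sufficiently large number. Now $F$ is bounded, every value of $F$ has $\mu(F\neq F^\circ)\le C/M$, and

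$$\mathbb P(F(\sigma_{J'})\ge1)\ge\tfrac1{80},\qquad\mathbb E\mu(\phi(F^\circ))\le C\rho.\tag{7}$$

**Step 2 (a superposition retains little information).** The values of $F$ are affine functions of $t_\sigma$, so they span a space of dimension $d'\le d+1$. Choose a basis among these values whose absolute determinant is at least half the supremum. By Cramer's rule, every value of $F$ has coordinates in $[-2,2]$.

Let $G_0$ have independent uniform coordinates in $[-\eta,\eta]$, where $\eta=1/(10Md')$. Each basis function is bounded by $M$ outside a set of measure $C/M$. Thus $\mu(|G_0|>1/10)\le C/\sqrt M$.

Let $F_1,F_2,\dots$ be independent copies of $F$, each with its own task labels. Put $\lambda=C_1\rho$, for an absolute constant $C_1$ chosen in Step 3, and define

$$G_s=e^{-\lambda}G_{s-1}+F_s .$$

In these coordinates, each $G_s$ has bounded support and a bounded density. Its differential entropy $\mathsf h(G_s)$ is therefore finite, and

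$$I(F_s;G_s)=\mathsf h(G_s)-\mathsf h(G_{s-1})+\lambda d'.$$

For $s_0=\lceil\sqrt M\rceil$, comparing the volumes of the supporting cubes gives $\mathsf h(G_{s_0})-\mathsf h(G_0)\le d'\log(1+2s_0/\eta)\le3\theta d'$. Hence some $1\le s\le s_0$ satisfies

$$I(F_s;G_s)\le(\lambda+3\theta/s_0)\,d'\le(C_1+1)\rho d'.\tag{8}$$

Fix this $s$.

**Step 3 (the older probes are predictable).** With $\alpha_i=e^{-\lambda i}$, write

$$Z=G_s-F_s=\alpha_sG_0+\sum_{i=1}^{s-1}\alpha_iF_{s-i}.$$

All sums below run over $1\le i<s$. Note that $\sum\alpha_i^2\le\sum\alpha_i\le1/\lambda$ and $\sum\sqrt{\alpha_i}\le2/\lambda$.

Let $\sigma\sim\mu$ be independent of $G_0,F_1,\dots,F_{s-1}$. Put $X_i=F_{s-i}^\circ(\sigma)$ and $\tilde X_i=\max\{X_i,-1\}$. Given $\sigma$, these pairs are independent copies of a pair $(X,\tilde X)$. Define

$$\kappa_0(\sigma)=\mathbb E[\tilde X\mid\sigma],\qquad\kappa_1(\sigma)=\tfrac1\theta\log\mathbb E[e^{\theta\tilde X}\mid\sigma],\qquad\zeta(\sigma)=\tfrac15+\kappa_1(\sigma)\sum\alpha_i .$$

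We claim that

$$\mathbb P\big(Z(\sigma)>\zeta(\sigma)\big)\le2M^{-1/10},\qquad\mathbb P\big(Z(\sigma)\le\zeta(\sigma)-\tfrac12\big)\le\tfrac1{160}.\tag{9}$$

Outside an exceptional event of probability $C/\sqrt M$, we have $|G_0(\sigma)|\le1/10$ and $F_{s-i}(\sigma)=X_i$ for all $i$.

Since $\alpha_i\le1$, Jensen's inequality gives $\mathbb E[e^{\theta\alpha_i\tilde X_i}\mid\sigma]\le e^{\theta\alpha_i\kappa_1}$. So $\sum\alpha_i(\tilde X_i-\kappa_1)>1/10$ with probability at most $e^{-\theta/10}$. As $X_i\le\tilde X_i$, the first claim follows.

For the second claim, we need

$$0\le\kappa_1-\kappa_0\le\mathbb E[\phi(X)\mid\sigma]+8\rho.\tag{10}$$

The left inequality is Jensen's. For the right one there are two cases.

- If $2\beta\theta\le1$, then $\theta\tilde X\le1$. Apply $e^y\le1+y+\min\{y^2,|y|\}$, valid for $y\le1$, and then $\log(1+y)\le y$.
- If $2\beta\theta>1$, then $\rho\ge\beta/2$. Use $\kappa_1\le2\beta$ and $|\tilde X|\le\phi(X)+1/\theta\le\phi(X)+2\beta$.

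Outside the exceptional event,

$$\zeta(\sigma)-Z(\sigma)\le\tfrac3{10}+(\kappa_1-\kappa_0)\sum\alpha_i+\Big|\sum\alpha_i(\tilde X_i-\kappa_0)\Big|+\sum\alpha_i(\tilde X_i-X_i).$$

We bound the three nonnegative random terms using (7).

- The first has mean at most $C\rho/\lambda$, by (10).
- The second has second moment at most $C\rho/\lambda$, by conditional independence and $\tilde X^2\le\phi(X)$.
- The square root of the third has mean at most $C\rho/\lambda$, by subadditivity of the square root and $(\tilde X-X)^{1/2}\le\phi(X)$.

By Markov's inequality, all three are below $1/15$ except with probability $C/C_1$. A large absolute $C_1$ completes the proof of (9).

**Step 4 (the superposition retains much information).** Consider the test $G_s(\sigma)>\zeta(\sigma)+1/2$.

Suppose $\sigma\sim\mu$ is drawn independently of everything else. Then $F_s(\sigma)\le2\beta\le1/2$ except with probability $C/M$. By (9), the test passes with probability at most $3M^{-1/10}$.

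Now let $\sigma_1,\dots,\sigma_A$ be the task labels of $F_s$, and take $\sigma=\sigma_{J'}$. This label is uniform and independent of $G_0,F_1,\dots,F_{s-1}$, so (9) still applies. With (7), the test passes with probability at least $1/80-1/160=1/160$.

Data processing for relative entropy gives

$$I(\sigma_{J'};G_s)\ge\tfrac1{160}\log\big(M^{1/10}/3\big)-\log2\ge\theta/C.$$

The task labels are independent, and they affect $G_s$ only through $F_s$. Hence

$$I(F_s;G_s)\ge I(\sigma_1,\dots,\sigma_A;G_s)\ge\sum_{j=1}^AI(\sigma_j;G_s)\ge A\,I(\sigma_{J'};G_s)\ge A\theta/C.$$

Comparing with (8) gives $d+1\ge A\theta/(C\rho)$. The right side is at least $2$ for large $M$, so the same bound holds for $d$ with $C$ doubled. □

### A.5 Proof of Theorem 3

We use the following consequence of the bound of Kabatiansky & Levenshtein (1978). For each $\gamma\in(0,1/2]$ there is a constant $C_\gamma$ such that any $n$ unit vectors in $\mathbb R^d$ with pairwise inner products at most $\gamma$ satisfy

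$$\log n\le C\gamma^2\log(1/\gamma)\,d+C_\gamma.\tag{11}$$

Restrict to tasks with $A=1$, and fix a realization of the scheme under which $\mathbb P(\mathcal G)\ge1/3$. At least a third of all labels occur as $\sigma_1$ in a context of $\mathcal G$. For each such label $\sigma$, fix one such context and its normalized probe $f_\sigma$. Because the scheme is matched, there are numbers $o_\sigma$ and $a_\sigma\ne0$ with

$$\langle t_\sigma,t_{\sigma'}\rangle=o_\sigma+a_\sigma f_\sigma(\sigma')\quad\text{for all }\sigma'.$$

Sample $n=\lfloor M^{1/3}\rfloor$ of these labels independently and uniformly, and index them by $[n]$. Write $f_{ij}$ for the value of the $i$th probe on the $j$th label. By Lem. 3(i), a union bound and Markov's inequality, some sample satisfies

$$f_{ii}=1,\qquad f_{ij}\le2\beta\ \ (i\ne j),\qquad\sum_{i,j}|f_{ij}|\le C\beta n^2.$$

Since $\|t_i-t_j\|^2=a_i(1-f_{ij})+a_j(1-f_{ji})$, at most one $a_i$ is negative. Discard that index if it exists.

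Let $\mathcal J$ hold the $\lfloor n/2\rfloor$ remaining indices with the smallest $a_j$, and let $\bar t$ be the mean of their codewords. Among the other indices, Markov's inequality gives a set $\mathcal I$ of at least $n/4$ whose row and column sums of $|f_{ij}|$ are at most $C\beta n$. For $i,i'\in\mathcal I$, with averages taken over $\mathcal J$,

$$\langle t_i-\bar t,\,t_{i'}-\bar t\rangle=a_i\big(f_{ii'}-\operatorname{avg}_jf_{ij}\big)-\operatorname{avg}_j\,a_j\big(f_{ji'}-\operatorname{avg}_{j'}f_{jj'}\big)=a_i\big(f_{ii'}+O(\beta)\big).$$

The last step uses $0<a_j\le a_i$.

Taking $i=i'$ gives $\|t_i-\bar t\|^2\ge a_i/2$ for small $\beta$. For $i\ne i'$, ordered so that $a_i\le a_{i'}$, the inner product is at most $C\beta a_i\le C\beta\sqrt{a_ia_{i'}}$. The normalized vectors $t_i-\bar t$ for $i\in\mathcal I$ therefore have pairwise inner products at most $C\beta$.

By (11), $\log(n/4)\le C\beta^2\log(1/\beta)\,d+O_\beta(1)$. Since $\log n\ge(\log H)/C$, the theorem follows for $H$ large in terms of $\beta$. □
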